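# Five Axioms, Six, or No Finite Set: The Independencies Implied by Several Undirected Graphs under Strictly Positive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let several undirected graphs, on overlapping sets of variables, describe marginals of one strictly positive distribution whose finite domains are not prescribed. We ask which independencies follow. The overlap pattern is *hierarchical* if, for any two variables, the sets of graphs containing them are nested or disjoint. Its *depth* is the size of the longest chain of such sets. All patterns are classified.

1. For hierarchical patterns of depth at most two, in particular for any two graphs, the five graphoid axioms are complete.
2. For deeper hierarchical patterns they are incomplete, and one further axiom makes them complete.
3. For every other pattern no finite set of sound axioms is complete.

In the first two cases implication is decided in polynomial time, for any number of graphs. If instead the domain sizes are bounded by a fixed $q\ge2$, implication is coNP-hard already for two graphs.

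## 1. Preliminaries & Motivation

Let $U$ be a finite set of variables. A triplet $(X,Z,Y)$ of disjoint subsets of $U$ states that $X$ is independent of $Y$ given $Z$. Throughout, a *distribution* is strictly positive and has finite domains. Except in Theorem 2.3, the domain sizes are unrestricted. Every distribution obeys the graphoid axioms, in which juxtaposition denotes union:

(1) $(X,Z,Y)\to(Y,Z,X)$: Symmetry

(2) $(X,Z,YW)\to(X,Z,Y)$: Decomposition

(3) $(X,Z,YW)\to(X,ZW,Y)$: Weak Union

(4) $(X,Z,Y)\wedge(X,ZY,W)\to(X,Z,YW)$: Contraction

(5) $(X,ZY,W)\wedge(X,ZW,Y)\to(X,Z,YW)$: Intersection

Paz and Schulhoff [13] proposed to store independence information in a small set of undirected graphs and to retrieve it through these axioms. For two graphs they gave a polynomial membership algorithm for the closure, although exponentially many graphs may be needed to display it. The closure is a substitute for the set of true probabilistic consequences. We ask when it is exact, and what should replace it when it is not.

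For unrestricted premises the known answers are negative. Studený [16] showed that conditional independence has no finite axiomatization. When zero probabilities are allowed, implication is undecidable [8, 10], even from two Bayesian networks [11]. Completeness is known for special premises: marginal statements [5], saturated statements and single undirected graphs [7], a single directed acyclic graph [6], a single chain graph [18], and two triplets in the semigraphoid setting [17].

Paz, Geva and Studený [12] represented the graphoid closure of certain nested sequences of graphs by annotated graphs. Like [13], that work concerns derivability. Constraints on several marginals are also studied in statistics, with emphasis on smooth parametrizations [1, 4].

We determine, for every way in which the vertex sets may overlap, whether the probabilistic consequences are finitely axiomatizable. Whenever they are, it is enough to add

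(6) $(C,XYZ,D)\wedge(X,Z,Y)\wedge(X,ZC,Y)\wedge(X,ZCD,Y)\to(X,ZD,Y)$: Cancellation

This rule is not new; rules of this kind for positive distributions go back to Spohn [15]. What we prove is that it is the only one missing. The hierarchical case includes a Bayesian network together with arbitrary Markov networks on initial segments of one of its topological orders.

We do not settle whether implication is decidable for non-hierarchical patterns, and we make no claim about distributions with zeros.

## 2. Notations and Definitions

A *family* $\mathcal G=(G_1,\dots,G_k)$ consists of undirected graphs with vertex sets $V_1,\dots,V_k$ and $U=\bigcup V_i$. The set $[\mathcal G]$ consists of the triplets $(X,Z,Y)$ such that, for some $i$, $XYZ\subseteq V_i$ and $Z$ separates $X$ from $Y$ in $G_i$. Triplets with $X$ or $Y$ empty are *trivial* and are always granted.

A distribution *satisfies* $\mathcal G$ if it satisfies $[\mathcal G]$. The family *implies* a triplet $t$ if every such distribution satisfies $t$. A *graphoid* is a set of triplets closed under (1)–(5).

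The *type* of a variable is $\tau(v)=\{i: v\in V_i\}$. A *pattern* $\Pi$ is a collection of nonempty subsets of $\{1,\dots,k\}$. A family *has pattern* $\Pi$ if all its types belong to $\Pi$. Borrowing a term from database theory [3], we call $\Pi$ *hierarchical* if any two of its members are nested or disjoint. Its *depth* is the largest number of members in a chain. A family is hierarchical if its set of types is.

Any two graphs have the pattern $\{\{1\},\{2\},\{1,2\}\}$, of depth two. Graphs on $V_1\subseteq\dots\subseteq V_k$ form a hierarchical family of depth at most $k$.

A set of axioms is *complete for* $\Pi$ if, for every family $\mathcal G$ with pattern $\Pi$, it derives from $[\mathcal G]$ every triplet that $\mathcal G$ implies. A rule is *sound* if every distribution obeys it.

**Theorem 2.1:** Let $\Pi$ be a pattern.

(a) If $\Pi$ is hierarchical of depth at most two, then (1)–(5) are complete for $\Pi$.

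(b) If $\Pi$ is hierarchical of depth at least three, then (1)–(6) are complete for $\Pi$ and (1)–(5) are not.

(c) If $\Pi$ is not hierarchical, then no set of sound rules with a bounded number of antecedents is complete for $\Pi$.

**Theorem 2.2:** Whether a hierarchical family implies a given triplet is decidable in time polynomial in $|U|$ and $k$.

**Theorem 2.3:** Fix $q\ge2$ and allow only distributions in which each variable has at most $q$ values. Then implication from two graphs is coNP-hard, and (1)–(6) are incomplete for it.

A *sign* is a random variable with values $\pm1$. In our constructions each variable of $U$ is a tuple of signs, which it *holds*. A variable holding no sign is constant.

We use the following standard facts [9]. A distribution satisfies the separations of an undirected graph iff it is a product of functions on cliques (Hammersley–Clifford). A distribution which factorizes along a directed acyclic graph satisfies its d-separations.

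## 3. Preliminary Lemmas

**Lemma 3.1:** Axiom (6) is sound.

**Proof:** Fix a value $c$ of $C$. The first antecedent gives
$$p(XYZD)=p(XYZcD)\,p(XYZ)\,/\,p(XYZc).$$
By the other antecedents, each of the three functions on the right is a product of a function not involving $X$ and a function not involving $Y$. So is $p(XYZD)$. □

For a graphoid $M$ and $S\subseteq U$, let $M[S]$ be the graph on $S$ in which $ab$ is a nonedge iff $(a,S-a-b,b)\in M$.

**Lemma 3.2** (Pearl and Paz [14]): Every separation in $M[S]$ belongs to $M$.

**Lemma 3.3:** Let $a,b,c\in S$ be distinct, and suppose $c$ is not adjacent to both $a$ and $b$ in $M[S]$. Then $ab$ is a nonedge of $M[S]$ iff it is a nonedge of $M[S-c]$.

**Proof:** Put $K=S-a-b-c$. We may assume $(a,Kb,c)\in M$. Either of $(a,Kc,b)$ and $(a,K,b)$ then gives $(a,K,bc)$, by (5) or (4) respectively. This triplet gives both. □

**Lemma 3.4:** Let signs $r_0,\dots,r_m$, $m\geq1$, have a law proportional to $\exp(\sum\lambda_ir_{i-1}r_i+\sum\mu_ir_i)$, with all $\lambda_i\ne0$. Then $r_0$ and $r_m$ are dependent.

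**Proof:** Their $2\times2$ probability table is a product of nonsingular matrices. □

## 4. Membership Algorithm

In Sections 4–6 the family $\mathcal G$ is hierarchical. Order the variables of each type arbitrarily. Write $u\prec v$ if $\tau(u)\supsetneq\tau(v)$, or if the types are equal and $u$ comes first. The set $P_v=\{u:u\preceq v\}$ is a chain, which we call a *stem*. Thus $\prec$ is a forest order, and every nonempty $V_i$ is a stem. The immediate predecessor of $v$, if there is one, is denoted $v^-$.

**Procedure Propagate**

1. For each $v$, let $F_v$ be the complete graph on $P_v$. Delete from it the nonedges of every $G_i$ with $V_i=P_v$.
2. Repeat the following until nothing changes. Suppose $a,b\in P_{v^-}$ are not both adjacent to $v$ in $F_v$, and $ab$ is a nonedge of one of $F_v$, $F_{v^-}$. Delete $ab$ from the other.

On termination let $\mathrm{pa}(v)$ be the set of neighbours of $v$ in $F_v$. Then

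$$F_v\text{ and }F_{v^-}\text{ agree on every pair in }P_{v^-}\text{ that is not contained in }\mathrm{pa}(v).\tag{$*$}$$

A set is *ancestral* if it lies in a stem and contains $\mathrm{pa}(v)$ whenever it contains $v$. Stems are ancestral.

Let $a\prec b$. A variable $c$ is a *source* of $ab$ if $a,b\in\mathrm{pa}(c)\cup\{c\}$. A variable $z\succeq b$ is a *zero* of $ab$ if $ab$ is a nonedge of $F_z$. Note that $b$ itself is either a source or a zero.

Fix a stem $P$ containing $b$, and let $z_1\prec\dots\prec z_r$ be the zeros of $ab$ in $P$. They divide the sources in $P$ into *blocks*. The *closed block* $B_j$ consists of the sources in $P_{z_j}-P_{z_{j-1}}$, where $P_{z_0}=\emptyset$. The remaining sources in $P$ form the *open block*. Blocks may be empty.

The idea is that each source contributes to the interaction between $a$ and $b$ in the log-density, and the contributions within a closed block must cancel.

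**Membership Algorithm.** The input is $\mathcal G$ and a nontrivial triplet $t=(X,Z,Y)$. Put $W=XYZ$.

1. If $W$ lies in no stem, reject. Otherwise let $P$ be the smallest stem containing $W$.
2. Run Propagate. Let $S\subseteq P$ be the smallest ancestral set containing $W$.
3. Form the graph $G(S)$ on $S$ in which $ab$ is a nonedge iff the sources of $ab$ in $S$ form a union, possibly empty, of closed blocks.
4. Accept iff $Z$ separates $X$ from $Y$ in $G(S)$.

Propagate makes at most $|U|^3$ deletions, so the algorithm runs in polynomial time.

**Example 4.1:** Take the edgeless graph on $\{a,b\}$, the path $a-c-b$, and the cycle $a-c-b-d-a$. The pair $ab$ has the closed blocks $\{c\}$ and $\{d\}$. For $t=(a,d,b)$ we get $S=\{a,b,d\}$, and $t$ is accepted. If the path is left out of the family, the two blocks merge and $t$ is rejected.

## 5. Accepted Triplets Are Derivable

Let $M\supseteq[\mathcal G]$ be a graphoid. By Lemma 3.3 and induction on the deletions, every nonedge of $F_v$ is a nonedge of $M[P_v]$.

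**Lemma 5.1:** If $T$ is ancestral, every edge of $M[T]$ has a source in $T$.

**Proof:** We use induction on $|T|$. Let $c$ be the last element of $T$. By Lemma 3.2, $(c,\mathrm{pa}(c),P_c-c-\mathrm{pa}(c))\in M$. By (2) and (3), the neighbours of $c$ in $M[T]$ lie in $\mathrm{pa}(c)$. An edge of which $c$ is not a source therefore avoids $c$, and it is an edge of $M[T-c]$ by Lemma 3.3. The set $T-c$ is ancestral. □

**Lemma 5.2:** Let ancestral sets $T,T'$ contain $a,b$ and contain the same sources of $ab$. Then $ab$ is a nonedge of $M[T]$ iff it is a nonedge of $M[T']$.

**Proof:** Passing through $T\cap T'$, we may assume $T\subseteq T'$. Adding the elements of $T'-T$ in increasing order, we may assume $T'=T\cup\{c\}$ with $c\notin T$. Since $T$ is ancestral, the only possible source in $T'$ of a pair containing $c$ is $c$. By Lemma 5.1 the neighbours of $c$ in $M[T']$ lie in $\mathrm{pa}(c)$. As $c$ is not a source of $ab$, Lemma 3.3 applies. □

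**Lemma 5.3:** If $M$ is also closed under (6), it contains every accepted triplet.

**Proof:** By Lemma 3.2 it suffices to show that a nonedge $ab$ of $G(S)$ is a nonedge of $M[S]$. If $ab$ has no zero in $P$, it has no source in $S$, and Lemma 5.1 applies.

Otherwise put $S_j=S\cap P_{z_j}$. We show by induction that $ab$ is a nonedge of $M[S_j]$. This suffices by Lemma 5.2, since $S_r$ and $S$ contain the same sources.

The set $S_1$ contains either no source or the same sources as $P_{z_1}$. So Lemma 5.1 or Lemma 5.2 gives the basis. Let $j>1$. If $B_j$ misses $S$, apply Lemma 5.2 to $S_{j-1}$ and $S_j$.

Otherwise $B_j\subseteq S$. Put $Q=P_{z_{j-1}}$. Then $ab$ is a nonedge

- of $M[Q\cap S_j]=M[S_{j-1}]$, by induction;
- of $M[Q]$, because $z_{j-1}$ is a zero;
- of $M[Q\cup S_j]$, because $Q\cup S_j$ is ancestral and contains the same sources as $P_{z_j}$.

Put $C=Q-S_j$ and $D=S_j-Q$. Since $Q$ and $S_j$ are ancestral, no pair with one end in $C$ and one in $D$ has a source in $Q\cup S_j$. Lemmas 5.1 and 3.2 give $(C,Q\cap S_j,D)\in M$. Axiom (6) now makes $ab$ a nonedge of $M[S_j]$. □

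**Lemma 5.4:** Suppose the depth is at most two, and within each type the members of $W$ are ordered first. If $t$ is accepted, then $t\in M$, whether or not $M$ is closed under (6).

**Proof:** Let $K$ be the set of variables having the type of the first element of $P$. The hypotheses give $P-K\subseteq W\subseteq S$.

We claim that no zero of a pair $ab$ precedes a source $c\in K$ of that pair. For $u\prec c$, no $V_i$ equals $P_u$, and the only immediate successor of $u$ is the next element of $K$. So the graphs $F_u$ with $u\prec c$ start out complete, and Propagate links them only to each other and to $F_c$. The first deletion of $ab$ from one of them must therefore be made by step 2 with $v=c$. This requires that $a$ or $b$ be nonadjacent to $c$ in $F_c$, and then $c$ is not a source. The claim follows.

Now let $ab$, with $a\prec b$, be a nonedge of $G(S)$. Suppose it has a source $c\in P-S$. Then $c\in K$ and $b\prec c$. By the claim, $b$ is not a zero, so it is a source, and it lies in the same block as $c$. This block meets both $S$ and $P-S$, a contradiction.

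Hence all sources in $P$ lie in $S$, and the open block is empty. Either there are no such sources, or $S$ contains the same ones as $P_{z_r}$. By Lemma 5.1 or 5.2, $ab$ is a nonedge of $M[S]$. Lemma 3.2 finishes the proof. □

## 6. Rejected Triplets Are Not Implied

**Lemma 6.1:** If $t$ is rejected, some distribution satisfies $\mathcal G$ and violates $t$.

**Proof:** Suppose first that $W$ lies in no stem. Let every variable be a sign, with law proportional to $1+\frac12\prod_{v\in W}v$. Each $V_i$ has a uniform marginal, and $t$ fails.

Otherwise $G(S)$ has a path $v_0,\dots,v_m$ from $X$ to $Y$ whose interior avoids $W$. We build a Bayesian network of signs around this path.

*Signs and terms.* Signs are added one at a time. A new sign $s$, held by a variable $c$, has at most two parents. These are existing signs held by members of $\mathrm{pa}(c)\cup\{c\}$.

With no parent, $s$ is uniform. With one parent $r$, its conditional probability is a constant times $\exp(sr)$. With two parents it is
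$$\frac{\exp(\theta sr+\theta'sr')}{2\cosh(\theta r+\theta'r')}=\text{const}\cdot\exp(\theta sr+\theta'sr'+\lambda rr'),\qquad \lambda=\tfrac12\log\frac{\cosh(\theta-\theta')}{\cosh(\theta+\theta')}.$$
Every real $\lambda$ can be obtained, with $\theta'=\pm\theta$.

The summands in these exponents are the *terms created at* $c$. Those involving $s$ are *side terms*. If $T$ is ancestral, the signs held in $T$ include their own parents. Their law is therefore proportional to the exponential of the sum of the terms created in $T$.

We will arrange the following.

(C) If $r,r'$ are held by distinct variables $a,b$, and $z$ is a zero of $ab$, then the terms in $rr'$ created in $P_z$ sum to zero.

Under (C), the marginal on each stem $P_v$ factorizes over the vertices and edges of $F_v$. So the distribution satisfies $\mathcal G$.

*Balancing.* Suppose a term $\lambda rr'$ is created at $e$, where $r,r'$ are held by distinct variables $a,b$, and $e$ is not a zero of $ab$. Let $E$ be the set of zeros $z\succ e$ of $ab$ in all of $U$. We may add to $E$ one chosen source $e'\succ e$ of $ab$.

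Every minimal element $z$ of $E$ is a source of $ab$. Indeed, if $z\neq e'$, then $z$ is a zero and $z^-$ is not, so $(*)$ gives $a,b\in\mathrm{pa}(z)$. At each minimal $z$, add a sign with parents $r,r'$ which creates the term $-\lambda rr'$.

The stem of a zero of $ab$ contains either none of these terms, or the original term and exactly one opposite term. So this group of terms obeys (C).

The new signs also create side terms. A side term created at any variable $c$ joins either two signs of $c$, or a sign of $c$ and a sign of some $a\in\mathrm{pa}(c)$. In the first case (C) requires nothing. In the second, $c$ is not a zero of $ac$, and we balance the term in the same way, with no chosen source. Each level of this recursion moves strictly later in $\prec$, so it terminates. From now on all side terms are understood to be balanced.

*The path.* Give each $v_i$ a parentless sign $r_i$. Since $v_{i-1}v_i$ is an edge of $G(S)$, one of the following holds for this pair.

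(i) Some block contains sources $e\prec e'$, exactly one of which is in $S$.

(ii) The open block contains a source $e\in S$.

In both cases $e$ is not a zero. Add a sign at $e$, with parents $r_{i-1},r_i$, which creates the term $r_{i-1}r_i$. Balance this term, using $e'$ as the chosen source in case (i).

In case (i) the only opposite term created in $P$ is at $e'$. In case (ii) there is none. Hence, in the law $p_0$ of the signs now held in $S$, the coefficient of $r_{i-1}r_i$ is $\pm1$. No term joins nonconsecutive path signs.

Call the other signs now held in $S$ *auxiliary*. By Lemma 3.4,

(†) under $p_0$, given that all auxiliary signs equal $+1$, the signs $r_0$ and $r_m$ are dependent.

*Observing the auxiliary signs.* Let $s$ be an auxiliary sign held by $u\notin W$. By the minimality of $S$, there is a sequence $u=u_0,\dots,u_l\in W$ with $u_{j-1}\in\mathrm{pa}(u_j)$. Starting from $s$, add a chain of one-parent signs along this sequence, and balance its terms. Call all the signs so added a *probe* of $s$.

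Given $s$, a probe is independent of all the other signs. Let $O$ be the part of the probe held in $W$. It includes the last sign of the chain, whose conditional mean is $(\tanh1)^ls$. So some value $o$ satisfies
$$p(O=o\mid s=1)>p(O=o\mid s=-1).$$

Attach $N$ copies of this probe to each such $s$. Condition (C) still holds. Now condition on the value $o$ in every probe, and on the value $+1$ for every auxiliary sign held in $W$. This fixes exactly the signs held in $W$ other than $r_0$ and $r_m$.

As $N\to\infty$, the conditional law of $(r_0,r_m)$ tends to the law in (†). So for some finite $N$ these two signs are conditionally dependent. But $t$ would make them independent given all other signs held in $W$, by weak union. Thus $t$ fails. □

**Proof of Theorems 2.2, 2.1(a) and 2.1(b):** An implied triplet is accepted, by Lemma 6.1, whatever order is chosen within the types. An accepted triplet is derivable from (1)–(6), by Lemma 5.3. A derivable triplet is implied, by Lemma 3.1. This proves Theorem 2.2 and the completeness in (b). Lemma 5.4 gives (a).

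Finally, let $\Pi$ contain $\tau_1\supsetneq\tau_2\supsetneq\tau_3$. Give $a,b$ the type $\tau_1$, give $c$ the type $\tau_2$, and give $d$ the type $\tau_3$. Place the three graphs of Example 4.1 at indices in $\tau_1-\tau_2$, $\tau_2-\tau_3$ and $\tau_3$. Make all other graphs complete. Up to symmetry, the nontrivial triplets of $[\mathcal G]$ are
$$(a,\emptyset,b),\quad(a,c,b),\quad(a,cd,b),\quad(c,ab,d).$$
These form a graphoid, because a nontrivial use of (4) or (5) needs two triplets with equal first components and disjoint third components. The implied triplet $(a,d,b)$ is missing. □

**Corollary 6.2:** The closure of a hierarchical family under (1)–(6) is exactly the independence relation of some distribution. So is the graphoid generated by any two graphs.

**Proof:** As in [7], take one counterexample for each triplet outside the closure and form their independent product. A triplet holds in the product iff it holds in every factor. □

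In particular, the closure studied in [13] omits no probabilistic consequence.

## 7. Patterns Which Are Not Hierarchical

Let $\Pi$ contain two intersecting sets $\tau,\tau'$, neither of which contains the other. Take the variables
$$A=\{x_1,\dots,x_n,y_1,\dots,y_n\}\text{ of type }\tau,\qquad L=\{f,g,h_1,\dots,h_n\}\text{ of type }\tau'.$$
Let $D_n$ be the directed graph in which $x_i$ has parents $f,h_i$, and $y_i$ has parents $g,h_i$. The family $\mathcal G_n$ has

- at an index in $\tau\cap\tau'$, the undirected version of $D_n$ with $L$ made into a clique;
- at an index in $\tau'-\tau$, the edgeless graph on $L$;
- at an index in $\tau-\tau'$, the complete graph on $A$ less the edges $x_iy_i$.

All other graphs are complete. A distribution satisfies the first two graphs iff it factorizes along $D_n$. Up to symmetry, the nontrivial separations of the third graph are the triplets
$$\sigma_i=(x_i,\;A-x_i-y_i,\;y_i).$$
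Put $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$.

**Lemma 7.1:** $\mathcal G_n$ implies $(X,\emptyset,Y)$.

**Proof:** We use the classical argument that a Markov distribution is determined by its clique marginals [9]; see [2] for a related Gaussian result. Let $p$ be the marginal on $A$, and put $p'=p(X)p(Y)$.

Both $\log p$ and $\log p'$ are sums of functions on cliques of the third graph. If $C$ is such a clique, then $C\cap X$ and $C\cap Y$ have no common parent, so $p$ and $p'$ have the same marginal on $C$. Hence $\sum(p-p')(\log p-\log p')=0$. Every summand is nonnegative, so $p=p'$. □

Let $\Gamma_0$ be the set of triplets true in all distributions factorizing along $D_n$. Let $\Gamma$ consist of $\Gamma_0$, the $\sigma_i$ and their symmetric images. We will show that a bounded number of the $\sigma_i$, together with $\Gamma_0$, implies nothing outside $\Gamma$. Two devices are needed.

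**The wire.** Fix $i\ne j$. Take independent uniform signs $\xi$ held by $f$, $\eta$ held by $g$, $d$ held by $h_j$, and $e,e'$ held by $h_i$. Let $x_i,y_i,x_j,y_j$ hold signs $\alpha,\beta,\gamma,\delta$ respectively. Given $L$, these are independent, with means
$$\alpha:\ \frac\xi2+\frac{e+e'\xi}{16},\qquad \beta:\ \frac\eta2+\frac{2e'\eta-e}{20},\qquad \gamma:\ \frac{\xi+d}3,\qquad\delta:\ \frac{\eta+d}3.$$
All these means have absolute value at most $2/3$.

**Lemma 7.2:** In the wire, $\alpha$ and $\beta$ are independent given $(\gamma,\delta)$. They are dependent marginally, and also given any single one of $\gamma,\delta,d$.

**Proof:** Given $\xi,\eta,d,\gamma,\delta$, the means of $\alpha$, $\beta$ and $\alpha\beta$ are $\xi/2$, $\eta/2$ and $(82\xi\eta-1)/320$. Given at most one of $\gamma,\delta,d$, one of $\xi,\eta$ is uniform and independent of the other. The covariance of $\alpha$ and $\beta$ is then $-1/320$.

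Put $s=\gamma\delta/9$. The law of $(\xi,\eta,\gamma,\delta)$ is proportional to $(1+\gamma\xi/3)(1+\delta\eta/3)+s$. So, given $(\gamma,\delta)$, the mean of $\xi\eta$ is $s/(1+s)$, and the product of the means of $\xi$ and $\eta$ is $s/(1+s)^2$. Therefore
$$320\,\mathrm{Cov}(\alpha,\beta\mid\gamma,\delta)=\frac{82s}{1+s}-1-\frac{80s}{(1+s)^2}=\frac{81s^2-1}{(1+s)^2}=0.\qquad\square$$

**Splitting.** A sign of the wire held by $x_l$, with conditional mean $\mu$, can be split between $x_l$ and another variable $x_{l'}$. Give $f$ a new uniform sign $\rho$. Replace the sign by two *shares*: one held by $x_l$, with conditional mean $\frac43\mu\rho$, and one held by $x_{l'}$, with conditional mean $\frac34\rho$.

The product of the shares has conditional mean $\mu$ and takes over the role of the original sign. Either share alone is uniform and independent of all signs of the wire. Signs held in $Y$ are split in the same way, using $g$. The distribution remains strictly positive and factorizes along $D_n$.

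**Lemma 7.3:** Let $t\notin\Gamma$, and let $I\subseteq\{1,\dots,n\}$ have at most $n-4$ elements. Some distribution factorizes along $D_n$, satisfies $\sigma_l$ for all $l\in I$, and violates $t$.

**Proof:** We first reduce to a triplet $(u,Z,v)$, with $u,v$ single variables, which is d-connected and is not one of the $\sigma_i$. Since $t\notin\Gamma_0$, decomposition gives a d-connected consequence $(u,Z,v)$ of $t$. If this is $\sigma_i$, then $t$ has a further variable $h\in L$, say on the side of $u$. In that case use the consequence $(h,Zu,v)$ if $h=h_i$, and $(u,Zh,v)$ otherwise.

So let $t=(u,Z,v)$ and $W=Zuv$. Let $\pi$ be a shortest active path from $u$ to $v$. Its interior vertices in $A$ belong to $Z$, and its interior vertices in $L$ do not.

Define the *parity model* of $\pi$ as follows. Each vertex of $\pi$ in $L$ holds a uniform sign. Each vertex of $\pi$ in $A$ holds the product of the signs of its neighbours on $\pi$, times an independent noise sign of mean $1/2$. All other variables are constant.

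The signs held in $W$ have a law proportional to $1+\varepsilon\cdot(\text{their product})$, with $\varepsilon>0$. So $t$ fails. If $u$ or $v$ is in $L$, the marginal on $A$ is uniform, and all $\sigma_l$ hold. Also, $\sigma_l$ holds whenever $x_l$ or $y_l$ is constant. We may therefore assume that $u,v\in A$ and that $\pi$ contains both $x_i$ and $y_i$ for some $i$.

*Case 1: some $h\in Z\cap L$ has a child in $W$.*

If such an $h$ has a child on $\pi$, give $h$ a uniform sign and multiply that child by it.

Otherwise $f,g\notin Z$, and $h=h_l$ has a child in $Z$ off $\pi$, say $x_l$. Give each of $h_l$ and $f$ a new uniform sign. Let $x_l$ hold their product times noise, and multiply $x_i$ by the new sign of $f$.

In both constructions the signs held in $W$ still have a law of the above form, so $t$ fails. The marginal on $A$ is now uniform, so all $\sigma_l$ hold.

*Case 2: no member of $Z\cap L$ has a child in $W$.*

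Then $f,g,h_i\notin Z$. If $u,v$ were both in $X$ or both in $Y$, the shortest path would have no other vertex in $A$. So we may write $u=x_a$ and $v=y_b$. If $a=b$, then $\pi$ is $x_a,h_a,y_a$, and $i=a$. Choose $j\notin I\cup\{a,b,i\}$. There are three possibilities.

*(2a) $x_j$ and $y_j$ are not both in $Z$.* Use the wire for $i,j$. Split $\alpha$ between $x_i$ and $x_a$ if $a\ne i$. Split $\beta$ between $y_i$ and $y_b$ if $b\ne i$. Lemma 7.2 gives $\sigma_i$. For $l\ne i,j$, one of $x_l,y_l$ is constant. Apart from single shares, $Z$ holds at most one of $\gamma,\delta,d$ and nothing else. So $t$ fails by Lemma 7.2.

*(2b) $x_j,y_j\in Z$ and $a\ne b$.* Then $h_j\notin Z$, and the path $x_a,f,x_j,h_j,y_j,g,y_b$ is active. Its parity model violates $t$ and satisfies $\sigma_l$ for all $l\ne j$.

*(2c) $x_j,y_j\in Z$ and $a=b=i$.* If $A\subseteq W$, the assumption of Case 2 would give $W=A$ and $t=\sigma_i$. So some variable of $A$, say $x_l$, is outside $W$. Use the wire for $i,j$, with $\gamma$ split between $x_j$ and $x_l$. As in (2a), every $\sigma_{l'}$ with $l'\neq j$ holds. The set $Z$ holds only $\delta$ and one share of $\gamma$, so $t$ fails. □

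**Proof of Theorem 2.1(c):** Suppose the rules have at most $m$ antecedents, and take $n=m+4$. By Lemma 7.3, a sound rule with at most $m$ antecedents, all in $\Gamma$, has its conclusion in $\Gamma$. Since $[\mathcal G_n]\subseteq\Gamma$, every derivable triplet is in $\Gamma$.

The triplet $(X,\emptyset,Y)$ is not a $\sigma_i$. It is not in $\Gamma_0$ either, as the parity model of $x_1,h_1,y_1$ shows. Yet it is implied, by Lemma 7.1. □

## 8. Bounded Domains

The counterexamples of Section 6 use large domains. We now show that no fixed bound suffices, even for two graphs.

**Proof of Theorem 2.3:** Take a CNF formula with $m$ nonempty clauses. Form a network on a vertex set $N$ as follows. It has vertices $w_0,\dots,w_m$, and a separate path from $w_{i-1}$ to $w_i$ for each literal occurrence in clause $i$.

For each pair of complementary occurrences, introduce a variable $z\notin N$ and designate $q$ edges as its *gates*. One gate is on the path of the first occurrence, and $q-1$ are on the path of the second. Make the paths long enough that the ends of different gates are distinct and nonadjacent. Call a path from $w_0$ to $w_m$ in the network *good* if it misses at least one gate of each $z$. A good path exists iff the formula is satisfiable.

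Let $R$ be the network with each $z$ joined to both ends of each of its gates. Let $B$ be the network, on $N$, with the gate edges deleted. Let $Z$ be the set of all variables $z$, and put $t=(w_0,Z,w_m)$.

Suppose there is a good path. Let its vertices be signs with law proportional to $\exp\sum ab$, the sum being over its edges $ab$ other than gates. Make the rest of $N$ constant. For each gate $ab$ on the path, toss a coin which succeeds with probability $(2+ab)/4$. Let $z$ record the first of its coins to fail, or $0$ if none fails.

Then $z$ has at most $q$ values. Its conditional probability is a product of functions each involving only $z$ and one gate. So $R$ and $B$ are both satisfied. Given that all $z$ equal $0$, Lemma 3.4 shows that $t$ fails.

Suppose there is no good path, and let $p$ satisfy $R$ and $B$ with at most $q$ values per variable. By $R$, we have $p=p(N)\prod_zp(z\mid N)$, where $p(z\mid N)$ involves only the ends of the gates of $z$.

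If $a,b$ belong to different gates of $z$, the mixed differences in $a,b$ of both $\log p$ and $\log p(N)$ vanish. Hence so do those of $\log p(z\mid N)$. It follows that
$$p(z\mid N)=\mu(z)\prod_e\varphi_e(z,N_e).$$
Here $e$ ranges over the gates of $z$, $N_e$ is the pair of values at the ends of $e$, and $\varphi_e=1$ at a fixed reference value of $N_e$.

Sum over $z$, with all but one or two gates at their reference values. This gives $E_\mu\varphi_e=1$ and $E_\mu\varphi_e\varphi_{e'}=1$ for $e\ne e'$. So the functions $\varphi_e(\cdot,N_e)-1$ span $q$ mutually orthogonal spaces of centred functions of $z$, one for each gate. The centred functions have dimension at most $q-1$, so $\varphi_e\equiv1$ for some gate $e$.

By $B$, the ends of this gate are then independent given all other variables. By Lemma 3.2, $p$ satisfies the graph $R$ with one gate of each $z$ deleted. In that graph $Z$ separates $w_0$ from $w_m$, so $t$ holds.

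Thus, under the bound $q$, the triplet $t$ is implied iff the formula is unsatisfiable. With $q+1$ values the coin construction refutes $t$ along any path, so $t$ is never derivable from (1)–(6). □
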